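# Box Volume Governs the Fat-Shattering Dimension of Monotone Concave Production Frontiers with $l_1$-Bounded Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Envelopment Analysis-based Machines (DEAM) were derived from a bound on the fat-shattering dimension that involves neither the number of inputs nor the number of hyperplanes. That bound fails as stated, and we determine when a bound of this kind exists and how small it can be. Consider concave single-output frontiers with arbitrarily many hyperplanes, whose slopes are non-negative and have $l_1$-norm at most $L$. On every compact downward-closed set of non-negative inputs, their fat-shattering dimension at margin $\gamma$ lies between $V^{1/2}$ and $V$, up to constant factors in the margin. Here $V$ is the largest volume of a box, of any dimension, in the set, measured in units of $\gamma/L$. Both exponents are attained. On the non-negative Euclidean ball of radius $r$, the dimension is $\exp(O((Lr/\gamma)^2))$ for every number $m$ of inputs. This order is optimal when $\gamma\le Lr/16$ and $m\ge (Lr/\gamma)^2$. On that ball, with exponential inefficiencies of mean proportional to $Lr$, the distribution-free minimax absolute error from $n$ units has order $Lr\,n^{-2/(m+2)}/\sqrt{\min\{m,\ln n\}}$. We also characterize the pairs of monotone norms that admit a dimension-free bound. The Euclidean pair does not.

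**Keywords:** data envelopment analysis; PAC learning; fat-shattering dimension; free disposability; minimax lower bounds

**MSC:** 90C08; 68Q32; 62G08

## 1. Introduction

Margin bounds are attractive because they need not depend on the number of variables. Linear functions of Euclidean norm at most $L$, on a ball of radius $r$, have fat-shattering dimension at most $(Lr/\gamma)^2$ at margin $\gamma$ (Bartlett and Shawe-Taylor [1]). Guerrero et al. [2] sought a similar guarantee for Data Envelopment Analysis (DEA) (Charnes et al. [3], Banker et al. [4]). They stated a bound for concave piece-wise linear frontiers that is free of both the number of inputs and the number of hyperplanes, and they built the DEAM model on it. Their derivation uses Euclidean norms, whereas their model restricts the $l_1$-norm of the slopes and measures distances in $l_\infty$. We show that this change of norm decides whether such a bound exists.

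The related literature offers two kinds of estimates. The first depends on the number $k$ of hyperplanes. Attias and Kontorovich [5] proved a dimension-free bound of order $k\log k/\gamma^2$ for bounded affine pieces, and the work on polyhedra with a margin also depends on $k$ (Gottlieb et al. [6], Patel and Vempala [7]). Such estimates are uninformative for DEAM, which allows one hyperplane per observation. The second kind allows any number of hyperplanes but deteriorates with the dimension. It includes the entropy estimates of Dudley [8] and Bronshtein [9], and the fixed-dimension rate $n^{-2/(m+2)}$ for convex frontiers (Korostelev et al. [10]). On the cube, Hinrichs et al. [11] proved the curse of dimensionality for monotone functions and for convex functions. We know of no valid earlier bound for these frontiers that is free of both parameters.

Our objective is to obtain such bounds together with matching constructions. The results are as follows:

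(a) For $l_1$-bounded slopes and any compact downward-closed input set, the fat-shattering dimension lies between the square root of the largest box volume and that volume, up to constant factors in the margin. Each end is attained (Theorem 1).

(b) For general monotone norms, a dimension-free bound exists at every margin exactly when a simple block parameter is bounded at every scale (Theorem 2). For inputs in $l_p$ and slopes in $l_q$, with $1\le p,q<\infty$, the condition is $1/p+1/q>1$, and we find the sharp power of $1/\gamma$ in the exponent (Theorem 3).

(c) With inputs in a Euclidean ball and one bounded output, DEA and DEAM satisfy a one-sided Probably Approximately Correct (PAC) bound that is free of $m$ (Theorem 4). No such bound for DEA can be free of the number of outputs (Proposition 1).

(d) With inputs in that ball, $l_1$-bounded slopes and exponential inefficiencies, we find the order of the distribution-free minimax error jointly in $n$ and $m$ (Theorem 5). It stops growing with $m$ once $m$ reaches $\ln n$.

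Section 2 fixes the notation. Section 3 contains the capacity bounds, and Section 4 their statistical consequences. Sections 5 and 6 discuss the results and conclude. The longer proofs are in Appendix A.

## 2. Background

### 2.1. Piece-Wise Linear Frontiers

We write $x=(x^{(1)},\dots,x^{(m)})$ and $B_p(r)=\{x\in R^m_+:\|x\|_p\le r\}$. A set $X\subset R^m_+$ is *solid* if $x\in X$ and $0\le z\le x$ imply $z\in X$. Throughout, $X$ and $W$ are non-empty compact subsets of $R_+^m$, containing the admissible inputs and slopes.

The class $F=F(X,W)$ consists of the functions
$$f(x)=\min_{1\le i\le k}\{w_i\cdot x+\beta_i\},\qquad k\ge1,\quad w_i\in W,\quad \beta_i\in R,$$
that are non-negative on $X$. These functions are concave and non-decreasing, so their technologies satisfy convexity and free disposability.

**Definition 1 (fat-shattering dimension).** *Points $x_1,\dots,x_N\in X$ are $\gamma$-shattered by $F$ if there are levels $r_1,\dots,r_N$ with the following property: for every set $A$ of indices, some $f\in F$ has $f(x_i)\le r_i-\gamma$ for $i\in A$ and $f(x_i)\ge r_i+\gamma$ for $i\notin A$. The largest such $N$ is $fat_F(\gamma)$.*

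For slopes of Euclidean norm at most $L$ and intercepts at most $B$, Theorem 3 of [2] reads
$$fat(\gamma)\le \left(\frac{r}{(\gamma-B)/L-2r}\right)^2 .$$
The last step of its proof requires a positive denominator. In that case $\gamma$ exceeds the length of the range $[0,B+Lr]$ of the functions, and no point is shattered. If instead $B\ge0$ and $\gamma\le Lr$, the formula asserts $fat(\gamma)\le1$, which Theorem 3 below disproves.

### 2.2. DEA and DEAM

Given Decision Making Units (DMUs) $(x_i,y_i)$, $i=1,\dots,n$, the DEA technology is
$$T_{DEA}=\Big\{(x,y)\ge0:\ x\ge\sum_i\lambda_ix_i,\ y\le\sum_i\lambda_iy_i\ \text{ for some }\lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
DEAM fits $n$ hyperplanes $\delta_iy=w_i\cdot x+\beta_i$ with $w_i,\delta_i\ge0$, $\|(w_i,\delta_i)\|_1=1$ and $\|w_i\|_1\le u$, where $u$ is penalized. When $u<1$, the slopes $w_i/\delta_i$ lie in $B_1(L)$ with $L=u/(1-u)$. The DEAM technology always contains $T_{DEA}$ ([2], Corollary 1).

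## 3. Margin Bounds with Arbitrarily Many Hyperplanes

We first reduce shattering to a counting problem about profit maximization, and then count by drawing prices at random.

**Definition 2 (separated family).** *Triples $(x_i,y_i,w_i)\in X\times R\times W$ are $\gamma$-separated if*
$$y_i-w_i\cdot x_i\ \ge\ y_l-w_i\cdot x_l+\gamma\qquad\text{for all } l\ne i. \tag{1}$$
*The largest size of such a family is $N_\gamma=N_\gamma(X,W)$.*

Thus, each unit is more profitable than all the others, by $\gamma$, at its own input prices. These are the inequalities of Afriat [12] with a margin, and they express a form of super-efficiency (Andersen and Petersen [13]). Adding (1) for $(i,l)$ and $(l,i)$ gives
$$(w_i-w_l)\cdot(x_l-x_i)\ge2\gamma. \tag{2}$$
In particular, the $x_i$ are distinct, and $N_\gamma$ is finite by compactness.

**Lemma 1.** *We have $fat_F(\gamma)=N_{2\gamma}$. Functions with at most $k$ hyperplanes already $\gamma$-shatter $\min\{k,N_{2\gamma}\}$ points.*

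**Proof.** Suppose that the $x_i$ are $\gamma$-shattered. Take the function $f$ for $A=\{i\}$, and let $w_i$ be the slope of a piece that is active at $x_i$. For $l\ne i$,
$$r_l+\gamma\le f(x_l)\le f(x_i)+w_i\cdot(x_l-x_i)\le r_i-\gamma+w_i\cdot(x_l-x_i).$$
Hence the triples $(x_i,r_i,w_i)$ are $2\gamma$-separated.

Conversely, take an $\eta$-separated family of size $N$. For $c\in\{0,1\}^N$, put
$$f_c(x)=\min_i\{y_i-\eta c_i+w_i\cdot(x-x_i)\}. \tag{3}$$
After adding a common constant to the $y_i$, every $f_c$ belongs to $F$. By (1), each term with $i\ne l$ is at least $y_l$ at $x_l$, so $f_c(x_l)=y_l-\eta c_l$. For $\eta=2\gamma$, the points are therefore $\gamma$-shattered using $N$ hyperplanes. The same applies to every subfamily. □

The next lemma is a continuous analogue of the set-pair inequalities of Bollobás [14] and Tuza [15]. Its proof combines their disjoint-events argument with the shift property of the exponential law, used in online optimization by Kalai and Vempala [16].

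**Lemma 2.** *Let $(x_i,y_i,w_i)$ satisfy (1), with $x_i,w_i\in R^m_+$. Let $\xi$ have independent exponential coordinates of rate $\lambda>0$. Then*
$$\sum_i e^{-\lambda\|w_i\|_1}\,P(\xi\cdot x_i<\gamma)\le1. \tag{4}$$

**Proof.** Let $A_i=\{w_i+z:\ z\ge0,\ z\cdot x_i<\gamma\}$. For $v\in A_i$ and $l\ne i$,
$$y_i-v\cdot x_i>y_i-w_i\cdot x_i-\gamma\ge y_l-w_i\cdot x_l\ge y_l-v\cdot x_l.$$
So unit $i$ is the only profit maximizer at prices $v$, and the sets $A_i$ are disjoint. For $z\ge0$, the density of $\xi$ at $w_i+z$ equals $e^{-\lambda\|w_i\|_1}$ times its density at $z$. The $i$-th term of (4) is therefore $P(\xi\in A_i)$. □

To state the main theorem, define the *box volume*
$$V_\gamma(X)=\max_{x\in X}\prod_{j=1}^m\max\{1,x^{(j)}/\gamma\}.$$
For solid $X$, this is the largest volume of an axis-parallel box in $X$, of any dimension, when $\gamma$ is the unit of length. We normalize $L=1$. The general case follows on replacing $\gamma$ by $\gamma/L$.

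**Theorem 1.** *Let $X$ be solid, $W=B_1(1)$ and $\gamma>0$.*

*(i) For every $m$,*
$$V_{35\gamma}(X)^{1/2}\ \le\ N_\gamma=fat_F(\gamma/2)\ \le\ V_{\gamma/26}(X).$$

*(ii) If $X\subset B_1(R)$, then $N_\gamma\le\big(e+e\sqrt{2R/(\gamma m)}\big)^m$. If $X$ is a cube $[0,a]^m$, then $N_\gamma\le V_{\gamma/44}(X)^{1/2}$.*

*(iii) Suppose that $X$ is invariant under permutations of the coordinates, and that $\sum_{j:\,x^{(j)}>\gamma}x^{(j)}\le\gamma m$ for all $x\in X$. Then $N_\gamma\ge V_{400\gamma}(X)$, and the family can be chosen with all $y_i$ equal.*

**Proof.** See Appendix A. □

A solid set may be the union of arbitrarily many boxes, yet its capacity is at most the square of that of its largest box, up to a constant change of margin. Part (iii) shows that this squaring does occur. For example, it applies to $B_2(r)$ whenever $m\ge(r/\gamma)^2$.

We now turn to other norms. Let $b(\gamma)$ be the largest integer $t$ for which there are $x\in X$, $w\in W$ and disjoint sets of coordinates $J_1,\dots,J_t$ with
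$$\sum_{j\in J_\nu}w^{(j)}x^{(j)}\ge\gamma/t,\qquad \nu=1,\dots,t.$$
Put $b(\gamma)=0$ if there is no such $t$. This parameter counts the groups of inputs over which a single unit can spread a cost of $\gamma$ evenly.

**Theorem 2.** *Let $X$ and $W$ be solid and convex, with $w\cdot x\le1$ on $W\times X$. Let $0<\gamma\le1$ and $t=b(\gamma/16)+1$. Then*
$$e^{b(8\gamma)/8}\le N_\gamma\le(12t/\gamma)^{2t^2}.$$
*Consequently, over any collection of such pairs $(X,W)$, the fat-shattering dimension is uniformly bounded at each margin if and only if $b$ is uniformly bounded at each scale.*

**Proof.** See Appendix A. □

**Theorem 3.** *Let $X=B_p(r)$ and $W=B_q(L)$ with $1\le p,q<\infty$, and put $\kappa=1/p+1/q-1$.*

*(i) If $\kappa>0$, then for all $m$ and $\gamma>0$,*
$$\exp\Big(\tfrac18\min\Big\{m,\Big\lfloor\Big(\frac{Lr}{16\gamma}\Big)^{1/\kappa}\Big\rfloor\Big\}\Big)\le fat_F(\gamma)\le2\exp\Big(\Big(\frac{2Lr}{\gamma}\Big)^{1/\kappa}\Big).$$

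*(ii) If $\kappa\le0$ and $\gamma\le Lr/16$, then $fat_F(\gamma)\ge e^{m/8}$.*

**Proof.** We may assume $L=r=1$. For an integer $1\le t\le m$, let $x$ and $w$ have entries $t^{-1/p}$ and $t^{-1/q}$ on the same $t$ coordinates. Each product equals $t^{-\kappa}/t$, so $b(16\gamma)\ge t$ whenever $t^{-\kappa}\ge16\gamma$. The proof of the lower bound in Theorem 2 uses only solidity. Together with Lemma 1, it gives both lower bounds.

For the upper bound, take a $2\gamma$-separated family, and define the real number $t$ by $t^{-\kappa}=\gamma/2$. Obtain $x'$ from $x\in X$ by setting to zero the entries that are at most $t^{-1/p}$. Obtain $w'$ from $w\in W$ likewise, with threshold $t^{-1/q}$.

The conjugate exponent $q^*$ exceeds $p$, so
$$w\cdot(x-x')\le\|x-x'\|_{q^*}\le\|x-x'\|_\infty^{1-p/q^*}\le t^{-\kappa}.$$
Symmetrically, $(w-w')\cdot x\le t^{-\kappa}$. Hence $0\le w\cdot x-w'\cdot x'\le\gamma$, and the triples $(x_i',y_i,w_i')$ are $\gamma$-separated.

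Moreover, $\|x_i'\|_1\le t^{1-1/p}$ and $\|w_i'\|_1\le t^{1-1/q}$. With $\lambda=t^{1/q}$, we get $\lambda\|w_i'\|_1\le t$ and $E[\xi\cdot x_i']\le t^{-\kappa}=\gamma/2$. By Markov's inequality, every term of (4) is at least $e^{-t}/2$. So the family has at most $2e^t$ members. □

The Euclidean pair $p=q=2$ has $\kappa=0$ and admits no dimension-free bound. The pair $p=2$, $q=1$, which is the one implemented by DEAM, has $\kappa=1/2$.

**Corollary 1.** *Let $X=B_2(r)$, $W=B_1(L)$, $\gamma\le Lr/16$ and $m\ge(Lr/\gamma)^2$. Then $\ln fat_F(\gamma)$ lies between two positive absolute multiples of $(Lr/\gamma)^2$.*

The classical quantity $(Lr/\gamma)^2$ thus reappears as the logarithm of the capacity. By Lemma 1, frontiers with $n$ hyperplanes shatter $n$ points until $n$ is exponential in it.

Both production axioms are needed for the upper bound. The functions $\min_{j\in A}(1-x^{(j)})$ are concave, and the functions $\max_{j\in A}x^{(j)}$ are non-decreasing. Each family has slopes of $l_1$-norm one and, together with the constants, $\tfrac12$-shatters all $m$ coordinate vectors.

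## 4. Consequences for DEA and DEAM

The first consequence needs no restriction on the slopes, because the $l_\infty$-distance supplies one by duality. Its proof uses the standard leave-one-out argument (Vapnik [17]).

**Theorem 4.** *Let $X$ be solid, and let $n$ DMUs be drawn independently from any distribution on $X\times[0,Y]$. Let $\gamma>0$, $0<\rho<1$ and $M=\max\{1,26Y/\gamma\}\,V_{\gamma/26}(X)$. With probability at least $1-\rho$ over the sample, a new DMU lies at $l_\infty$-distance greater than $\gamma$ from $T_{DEA}$ with probability at most*
$$eM\lceil\ln(1/\rho)\rceil/n.$$
*The same holds for the DEAM technology. For $X=B_2(r)$, we have $V_{\gamma/26}(X)\le\exp(125\,r^2/\gamma^2)$ for every $m$.*

**Proof.** Among $n+1$ units, call unit $i$ exceptional if its distance from the DEA technology of the others exceeds $\gamma$. Put $z_l=(x_l,Y-y_l)$.

For any convex combination $(\bar x,\bar y)$ of the other units, their technology contains $(\max\{x_i,\bar x\},\min\{y_i,\bar y\})$, where the maximum is taken by coordinates. So, if $i$ is exceptional, every convex combination of the other $z_l$ exceeds $z_i$ by more than $\gamma$ in some coordinate. The minimax theorem then gives a probability vector $w_i$ with $w_i\cdot(z_l-z_i)\ge\gamma$ for all $l\ne i$.

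The exceptional triples $(z_i,0,w_i)$ are therefore $\gamma$-separated in $X\times[0,Y]$. By Theorem 1(i), there are at most $M$ of them. By exchangeability, the expected error probability from $n$ units is at most $M/(n+1)$.

Let $K=\lceil\ln(1/\rho)\rceil$. The claim is trivial if $K>n$. Otherwise, take $K$ disjoint subsamples of size $\lfloor n/K\rfloor$. By Markov's inequality, each has error probability above $eMK/n$ with probability at most $1/e$. All of them do so with probability at most $\rho$. The DEA and DEAM technologies of the full sample contain the DEA technology of each subsample, which proves the bound.

The last assertion follows from $\ln a\le a^2/(2e)$. □

The box volume cannot be removed from this guarantee for DEA. Suppose that Theorem 1(iii) applies at scale $2\gamma$, and sample uniformly from the resulting family. Every unobserved unit is at distance at least $2\gamma$ from $T_{DEA}$. The error probability is thus at least $1/2$ as long as $n\le V_{800\gamma}(X)/2$.

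The next result limits every estimator. Let $X=B_2(r)$ and $W=B_1(L)$, and suppose that
$$y_i=f(x_i)-u_i,\qquad f\in F.$$
The $x_i$ are independent, with an arbitrary common law $P$ on $X$. The inefficiencies $u_i$ are independent of the inputs and of each other, and are exponential with mean $\mu Lr$. (The simulations in [2] also use exponential inefficiencies.) For a new input $x\sim P$, define
$$\mathcal R(n,m)=\inf_{\hat f}\ \sup_{P,\,f}\ E|\hat f(x)-f(x)|.$$

**Theorem 5.** *There are constants $c_\mu,C_\mu>0$, depending only on $\mu>0$, such that for all $m\ge1$ and $n\ge3$,*
$$c_\mu\,\frac{Lr\;n^{-2/(m+2)}}{\sqrt{\min\{m,\ln n\}}}\ \le\ \mathcal R(n,m)\ \le\ C_\mu\,\frac{Lr\;n^{-2/(m+2)}}{\sqrt{\min\{m,\ln n\}}}.$$
*The upper bound is attained by DEA with restricted slopes,*
$$\hat f(x)=\min_{w\in B_1(L)}\ \max_{i\le n}\ \{y_i+w\cdot(x-x_i)\}. \tag{5}$$

**Proof.** See Appendix A. □

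Guerrero et al. [2] propose multiple outputs as a further line of work. Here inputs and outputs behave differently.

**Proposition 1.** *Let $0<\gamma\le1/4$, $m\ge1$ and $s\ge2/\gamma^2$. Consider DMUs with $m$ inputs and $s$ outputs, where both vectors are non-negative and have Euclidean norm at most one. Let $S$ be the largest size of a set of DMUs in which each lies at $l_\infty$-distance greater than $\gamma$ from the DEA technology of the others. Then $\ln S$ lies between two positive absolute multiples of $\gamma^{-2}\ln(s\gamma^2)$.*

**Proof.** For the upper bound, group the units by the integer vector $\lfloor y/\gamma\rfloor$. Its entries sum to at most $d=\lfloor\gamma^{-2}\rfloor$, since their squares do. So there are at most $\binom{s+d}{d}\le(e(1+2s\gamma^2))^{1/\gamma^2}$ groups.

Within a group, outputs differ by less than $\gamma$. Hence every convex combination of the other members exceeds a given member by more than $\gamma$ in some input. As in Theorem 4, the inputs of a group form a $\gamma$-separated family with prices in $B_1(1)$. By Theorem 3, a group has at most $2e^{16/\gamma^2}$ members.

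For the lower bound, let $t=\lfloor1/(16\gamma^2)\rfloor$ and $Q=\lfloor s/t\rfloor\ge8s\gamma^2$. A maximal code in $\{1,\dots,Q\}^t$ with Hamming distances at least $t/2$ has at least $Q^t/(2^tQ^{t/2})\ge(2s\gamma^2)^{t/2}$ words.

Fix $t$ disjoint groups of $Q$ outputs. Each word selects one output per group, and its DMU produces $t^{-1/2}\ge4\gamma$ of each selected output and nothing else. On those outputs, any convex combination of the other DMUs averages at most $t^{-1/2}/2$. It therefore falls short by at least $2\gamma$ in one of them. □

## 5. Discussion

The aim of Guerrero et al. [2], a bound free of the numbers of inputs and hyperplanes, is attainable in the geometry of their model. The reason is that averaging units with different input mixes makes each input requirement small, and free disposability turns this into domination. Averaging different output mixes makes each output small, which does not help. This explains Proposition 1.

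The closest geometric notion is the convexified packing number of Artstein et al. [18], defined for symmetric convex bodies. Separated families are a one-sided version of it. The restriction to non-negative prices is essential: with signed prices, the $m$ coordinate vectors are already separated.

Theorem 5 shows that, in its model, no tuning of DEAM can improve the order of the worst-case error of estimator (5). This is compatible with the percentage gains over DEA reported in [2].

There are three limitations. First, independence of $m$ refers to fixed $L$ and $r$. If every input ranges over a fixed interval, then $r$ grows like $\sqrt m$, and Theorem 1 gives a capacity exponential in $m$ at small margins. Second, the lower bounds use least favorable input distributions. Third, the constants have not been optimized.

## 6. Conclusions and Future Work

For monotone concave frontiers with $l_1$-bounded slopes on a solid input set, the box volume determines the fat-shattering dimension up to squaring and a constant change of margin. On a Euclidean ball, the best dimension-free bound is exponential in $(Lr/\gamma)^2$. In the model of Theorem 5, the corresponding minimax error for $m\ge\ln n$ has order $Lr/\sqrt{\ln n}$.

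Two questions remain open. The first is whether the exponent $t^2$ in Theorem 2 can be made nearly linear. The second is whether $\ln fat_F(\gamma)/(Lr/\gamma)^2$ has a limit as $\gamma\to0$ when the number of inputs is unrestricted.

## Appendix A

**Proof of Theorem 1.**

*Upper bound in (i).* Take a $\gamma$-separated family. Obtain $x_i'$ from $x_i$ by setting to zero the entries that are at most $\gamma/2$. Since $0\le w\cdot(x_i-x_i')\le\gamma/2$ for $w\in W$, the triples $(x_i',y_i,w_i)$ are $\gamma/2$-separated. Write $V=V_{\gamma/26}(X)$.

Fix $t\ge1$, and apply Lemma 2 with $\lambda=t$ to the units for which $x_i'$ has exactly $t$ non-zero entries. With products taken over those entries,
$$P(\xi\cdot x_i'<\gamma/2)\ge\prod_jP\Big(\xi^{(j)}x_i^{(j)}<\frac{\gamma}{2t}\Big)=\prod_j\big(1-e^{-\gamma/(2x_i^{(j)})}\big)\ge\prod_j\frac{(1-e^{-1})\gamma}{2x_i^{(j)}}.$$
The last step uses $1-e^{-a}\ge(1-e^{-1})a$ on $[0,1]$. Since $(1-e^{-1})/(2e)>3/26$, each term of (4) is at least $3^t/V$. There are therefore at most $3^{-t}V$ such units.

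By (2), at most one unit has $x_i'=0$. So the family has at most $1+V/2$ members. If some $x_i'\ne0$, then $V\ge13$ and $1+V/2\le V$. Otherwise, the family has at most $1\le V$ members.

*Lower bound in (i).* Fix $x\in X$. Let $J=\{j:x^{(j)}>35\gamma\}$ and $t=|J|$. The case $t=0$ is trivial. On the box $\prod_{j\in J}[0,x^{(j)}]\subset X$, define
$$g(z)=\frac1t\sum_{j\in J}\Big(z^{(j)}-\frac{(z^{(j)})^2}{2x^{(j)}}\Big).$$
Its gradient has $t$ entries in $[0,1/t]$, so it belongs to $W$. Also,
$$g(z)+\nabla g(z)\cdot(\tilde z-z)-g(\tilde z)=\frac1{2t}\sum_{j\in J}\frac{(\tilde z^{(j)}-z^{(j)})^2}{x^{(j)}}.$$
Hence the triples $(z,g(z),\nabla g(z))$ are $\gamma$-separated whenever the rescaled points $(z^{(j)}/\sqrt{x^{(j)}})_{j\in J}$ are at Euclidean distance at least $\sqrt{2t\gamma}$ from each other.

Take a maximal set of such points. The balls of that radius around them cover a box of volume $\prod_{J}\sqrt{x^{(j)}}$. Each ball has volume at most $(4\pi e\gamma)^{t/2}\le(35\gamma)^{t/2}$. Thus $N_\gamma\ge\prod_J(x^{(j)}/(35\gamma))^{1/2}$, and we maximize over $x$.

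*Part (ii).* As in the approximation argument of Dudley [8], we combine each point with its slope. Put $v_i=x_i/\sqrt R-\sqrt R\,w_i$. Then $\|v_i\|_1\le2\sqrt R$ and, by (2),
$$\|v_i-v_l\|_2^2\ge4(w_i-w_l)\cdot(x_l-x_i)\ge8\gamma.$$
The open cubes of side $h=\sqrt{8\gamma/m}$ centered at the $v_i$ are therefore disjoint. They lie in an $l_1$-ball of volume $(4\sqrt R+mh)^m/m!$. Dividing by $h^m$ and using $m!\ge(m/e)^m$ gives the first claim.

For the cube, take $R=am$. If $a\ge\gamma$, the bound is at most $(e^2(1+\sqrt2)^2a/\gamma)^{m/2}\le(44a/\gamma)^{m/2}$. If $a<\gamma$, then (2) is impossible and $N_\gamma=1$.

*Part (iii).* We use one code for each digit position, as in the multilevel sphere packings of Leech and Sloane [19]. Fix $x\in X$, and let $J=\{j:x^{(j)}>400\gamma\}$. We may assume $t=|J|\ge1$. For $j\in J$, choose the integer $d_j$ with
$$x^{(j)}/(12\gamma)<4^{d_j}\le x^{(j)}/(3\gamma).$$
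By hypothesis, $\sum_J4^{d_j}\le m$. We may therefore label distinct coordinates by the pairs $(j,\sigma)$, where $j\in J$ and $\sigma\in\{0,1,2,3\}^{d_j}$.

For $1\le\nu\le\max_jd_j$, let $J_\nu=\{j\in J:d_j\ge\nu\}$. Let $C_\nu\subset\{0,1,2,3\}^{J_\nu}$ be a maximal code with Hamming distances at least $t2^{-\nu}$. With $a=2^{-\nu}/3$, the number of words at distance less than $t2^{-\nu}$ from a given word is at most
$$a^{-t2^{-\nu}}(1+3a)^t\le\exp\big(t2^{-\nu}(1+\ln3+\nu\ln2)\big).$$
The product of these bounds over $\nu$ is at most $(12e)^t$. By maximality of the codes, and since $144e<400$,
$$\prod_\nu|C_\nu|\ \ge\ (12e)^{-t}\prod_{j\in J}4^{d_j}\ \ge\ \prod_{j\in J}\frac{x^{(j)}}{400\gamma}. \tag{A1}$$

Each choice $c=(c_\nu)\in\prod_\nu C_\nu$ determines the strings $\sigma_j(c)=(c_1^{(j)},\dots,c_{d_j}^{(j)})$. Let $x_c$ have the value $x^{(j)}$ at coordinate $(j,\sigma_j(c))$, for $j\in J$, and zero elsewhere. Then $x_c\in X$, by solidity and permutation invariance.

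Define the prices $w_c$ as follows. If $\sigma$ first differs from $\sigma_j(c)$ at position $\nu$, coordinate $(j,\sigma)$ has price $\gamma2^\nu/(tx^{(j)})$. All other prices are zero. Then $w_c\cdot x_c=0$, and
$$\|w_c\|_1=\sum_{j\in J}\sum_{\nu\le d_j}3\cdot4^{d_j-\nu}\,\frac{\gamma2^\nu}{tx^{(j)}}\le\sum_{j\in J}\frac{3\gamma\,4^{d_j}}{tx^{(j)}}\le1.$$

Let $c'\ne c$, and let $\nu$ be the first level with $c'_\nu\ne c_\nu$. For at least $t2^{-\nu}$ indices $j$, the strings $\sigma_j(c')$ and $\sigma_j(c)$ first differ at position $\nu$. Each such $j$ contributes $\gamma2^\nu/t$ to $w_c\cdot x_{c'}$, so $w_c\cdot x_{c'}\ge\gamma$. The triples $(x_c,0,w_c)$ are thus $\gamma$-separated. Maximizing (A1) over $x$ completes the proof. □

**Proof of Theorem 2.**

*Lower bound.* Let $d=b(8\gamma)\ge1$, with witnesses $x,w,J_1,\dots,J_d$. By solidity, we may decrease $w$ until every block sum equals $8\gamma/d$. By Hoeffding's inequality, a maximal family of subsets of $\{1,\dots,d\}$ with symmetric differences of size at least $d/4$ has at least $e^{d/8}$ members.

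For a member $A$, let $x_A$ be the restriction of $x$ to the blocks in $A$. Let $w_A$ be the restriction of $w$ to the other blocks, and let $y_A=4\gamma|A|/d$. For $A'\ne A$,
$$y_A-y_{A'}+w_A\cdot(x_{A'}-x_A)=\frac{4\gamma}d\big(|A|-|A'|+2|A'\setminus A|\big)=\frac{4\gamma}d|A\triangle A'|\ge\gamma.$$

*Upper bound.* Put $\theta=\gamma/(16t)$. By the choice of $t$, no pair $(x,w)\in X\times W$ has $t$ disjoint blocks of sum at least $\theta$. This has two consequences for every such pair:

- Fewer than $t$ of the products $w^{(j)}x^{(j)}$ are at least $\theta$.
- The remaining products sum to less than $2\theta t=\gamma/8$. Otherwise, greedy grouping would form $t$ blocks with sums in $[\theta,2\theta)$.

Let $a_j=\max_{x\in X}x^{(j)}$. By solidity, $w^{(j)}a_j\le1$ for all $w\in W$. Divide $[0,a_j]$ into $Q=\lceil8t^2/\gamma\rceil$ equal intervals.

Suppose that a $\gamma$-separated family $I_0$ has at least $2(8Q^t/\gamma)^t$ members. We construct subfamilies $I_0\supset I_1\supset\dots\supset I_t$, disjoint sets of coordinates $J_1,\dots,J_t$ of size less than $t$, and prices $v_1,\dots,v_t\in W$, such that:

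1. $|I_\nu|\ge\gamma|I_{\nu-1}|/(8Q^t)$;
2. for each $j\in J_\nu$, the values $x_i^{(j)}$ with $i\in I_\nu$ lie in one interval;
3. $\sum_{j\in J_\nu}v_\nu^{(j)}x_i^{(j)}\ge\gamma/8$ for all $i\in I_\nu$.

At step $\nu$, the family $I=I_{\nu-1}$ has at least two members. Let $\bar x\in X$ and $\bar w\in W$ be its mean input and mean price. Summing (1) over the ordered pairs in $I$ cancels the outputs and gives
$$\sum_j\frac1{|I|}\sum_{i\in I}w_i^{(j)}\big(\bar x^{(j)}-x_i^{(j)}\big)\ \ge\ \gamma\Big(1-\frac1{|I|}\Big)\ \ge\ \frac\gamma2.$$
A coordinate in $J_1\cup\dots\cup J_{\nu-1}$ contributes at most $1/Q$ to the left side. These coordinates therefore contribute at most $\gamma/8$ in total. Any other coordinate contributes at most $\bar w^{(j)}\bar x^{(j)}$.

Let $J_\nu$ consist of the other coordinates with $\bar w^{(j)}\bar x^{(j)}\ge\theta$, and set $v_\nu=\bar w$. By the two consequences above, $|J_\nu|<t$ and $\sum_{J_\nu}\bar w^{(j)}\bar x^{(j)}\ge\gamma/4$.

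The sum in property 3 lies in $[0,1]$ and has mean at least $\gamma/4$ over $I$. So it is at least $\gamma/8$ for a fraction at least $\gamma/8$ of the members. Among these, a fraction at least $Q^{-t}$ share their intervals on $J_\nu$, and they form $I_\nu$.

Finally, take $x=x_i$ with $i\in I_t$, and $w=\frac1t\sum_\nu v_\nu\in W$. Each of $J_1,\dots,J_t$ has sum at least $\gamma/(8t)\ge\theta$, which is a contradiction. Since $Q\le9t^2/\gamma$, we conclude that $N_\gamma<2(8Q^t/\gamma)^t\le(12t/\gamma)^{2t^2}$. □

**Proof of Theorem 5.** Rescale so that $L=r=1$, and write $\psi=n^{-2/(m+2)}/\sqrt{\min\{m,\ln n\}}$. Note that $\psi\ge n^{-2/3}/\sqrt{\ln n}\ge1/n$.

*Lower bound.* We use Assouad's method (see Tsybakov [20]). Let
$$t=\min\{m,\lceil\ln n\rceil\},\qquad \gamma=\min\{1/35,\mu/2\}\;n^{-2/(t+2)}/\sqrt t.$$
The ball contains a vector with $t$ entries equal to $t^{-1/2}$. By Theorem 1(i), there is a $\gamma$-separated family of size $N\ge n^{t/(t+2)}\ge2n\gamma/\mu$. Let $P$ be uniform on its inputs, and consider the functions $f_c$ of (3) with $\eta=\gamma$.

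Changing $c_l$ shifts $f_c(x_l)$ by $\gamma$ and leaves the values at the other $N-1$ inputs unchanged. The law of one observation thus changes by $(1-e^{-\gamma/\mu})/N\le\gamma/(\mu N)$ in total variation. The law of the sample changes by at most $1/2$.

For any estimator, the expected absolute errors at $x_l$ under these two laws therefore sum to at least $\gamma/2$. Averaging over $l$ and $c$ gives $\mathcal R(n,m)\ge\gamma/4$. The claim follows because $t\le2\min\{m,\ln n\}$ and $n^{-2/(t+2)}\ge e^{-2}n^{-2/(m+2)}$.

*Upper bound.* Let $\hat f$ be given by (5). Choosing for $w$ a slope of $f$ that is active at $x$ shows that $\hat f\le f$. Also, $\hat f(x)\ge y_i-1$ and $f(x)\le f(x_i)+1$ for every $i$. Hence $f-\hat f\le2+\min_iu_i$, where $E[\min_iu_i]=\mu/n$.

Among $n+1$ observations, consider those whose output exceeds by more than $\gamma$ the estimate (5) computed from the others. With their minimizing prices, they satisfy (1). By exchangeability, a new observation has $P(y-\hat f(x)>\gamma)\le N_\gamma/n$.

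Its inefficiency $u$ is independent of $x$ and of the sample. For $\gamma\le1$, we have $P(u\le\gamma)\ge\gamma/(1+\mu)$. Therefore $P(f(x)-\hat f(x)>2\gamma)\le(1+\mu)N_\gamma/(n\gamma)$, and
$$E|\hat f(x)-f(x)|\le\frac\mu n+2(1+\mu)\,\mathcal I,\qquad \mathcal I=\int_0^1\min\Big\{1,\frac{N_\gamma}{n\gamma}\Big\}\,d\gamma.$$
It remains to show that $\mathcal I=O(\psi)$.

- Case 1: $m\ge(\ln n)/6$. Theorem 3 gives $N_\gamma\le2e^{16/\gamma^2}\le2\sqrt n$ for $\gamma\ge\gamma_0=6/\sqrt{\ln n}$. Hence
$$\mathcal I\le\gamma_0+\frac{2}{\gamma_0\sqrt n}\le\frac7{\sqrt{\ln n}}\le7e^{12}\psi.$$

- Case 2: $m<(\ln n)/6$. Theorem 1(ii) with $R=\sqrt m$ gives $N_\gamma\le(2e)^m+(a/\gamma)^{m/2}$, where $a=8e^2/\sqrt m$. Since $(2e)^m\le n^{0.3}$, the first term contributes at most $n^{-0.7}(1+\ln n)=O(\psi)$ to $\mathcal I$. The second contributes at most
$$\int_0^\infty\min\{1,(\gamma_1/\gamma)^{1+m/2}\}\,d\gamma\le3\gamma_1,\qquad \gamma_1=a^{m/(m+2)}n^{-2/(m+2)}.$$
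Finally, $\gamma_1\le16e^2\psi$ because $m^{1/(m+2)}\le2$. □
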